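# How Many Distances Does It Take? A Nearly Quadratic Barrier for Euclidean Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

PQMass, kernel tests and nearest-neighbour tests compare generated and real data through distances between samples. We ask how many Euclidean distances such a test must evaluate in dimension $d$. Samples are unlimited, distances are exact, and each pair may be chosen after seeing all earlier answers. We give an explicit product distribution that a single image separates from white Gaussian noise, but for which every such test needs $d^2/\operatorname{polylog}d$ evaluations. More generally, suppose half of the pixels are white Gaussian noise and the others have smooth, even, Lipschitz density ratios to the Gaussian, bounded above and below. Then $d^{2-\delta}$ evaluations detect nothing unless one of the first $O(1/\delta)$ moments is wrong. The exponent 2 is optimal: $O(d^2)$ evaluations separate white noise from any given distribution with second moment $O(d)$ at Wasserstein distance $\Omega(\sqrt d)$. Finally, consider bounded, locally dependent fields observed in white noise. We show that PQMass with $n$ samples and $n_R\le n$ reference points cannot separate two such fields of equal mean and covariance when $n\,n_R\ll d$.

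## 1 Introduction

Scientific uses of generative models, such as learned priors and detector noise models, require evidence that the model reproduces the distribution of the data. A trusted feature extractor is often unavailable, so the comparison is made with distances in pixel space. PQMass (Lemos et al., 2025) draws $n_R$ reference points from the data, assigns each sample to the nearest one, and applies Pearson's test to the counts. Its authors ran it on images with half a million pixels, and it is now used in cosmology (Bayer & Spergel, 2026).

The attraction of PQMass is that it needs few distances and is nevertheless consistent. Lemos et al. contrast this with scores such as FID, which see only a fixed set of moments. Their guarantees hold in fixed dimension and give no rate. The same question arises for nearest-neighbour tests (Schilling, 1986), the maximum mean discrepancy (Gretton et al., 2012) and its fast variants (Schrab et al., 2022; Choi et al., 2026). How many distances does it take to see more than moments?

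Two kinds of earlier result bear on this question. **Analyses of particular statistics** show that energy and kernel tests respond to low-order moments in high dimension (Zhu & Shao, 2021; Yan & Zhang, 2023). They leave open whether another statistic does better. **Comparisons of Gram matrices** cover all statistics at once. Bubeck & Ganguly (2018) show that, for i.i.d. standardized log-concave coordinates, the inner products among $n$ samples have a universal law when $d\gg n^3\log^2d$. Brennan et al. (2021) compare a fixed subset of Wishart entries with independent Gaussians. Such results do not cover a test that adaptively explores many more than $d$ samples.

In this work, we determine the exponent of the worst-case cost of testing against white noise:

1. For the noise models of §2.1 with $m$ Gaussian background pixels and enough matching moments, every adaptive test needs almost $m^2$ evaluations (Theorem 2.1).
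2. A non-adaptive design with $d+1$ reference points attains the exponent 2 (Theorem 2.8).
3. For an explicit pair, the cost is $d^2$ up to logarithmic factors, although one image tells the pair apart (Corollary 3.1).
4. On bounded, locally dependent fields in white noise, PQMass has vanishing power against alternatives with the right mean and covariance if $n_R\le n$ and $n\,n_R\ll d$ (Theorem 3.2).

The pair in item 3 can be separated using $d\operatorname{polylog}d$ samples. Its lower bound therefore cannot follow from any argument that only counts samples.

Hiding a moment-matched law in one direction is the device of Diakonikolas et al. (2017), who used it against statistical queries. Our oscillating example is related to that of Bruna et al. (2021). We also use Lindeberg's replacement method and a spectral gap criterion of Helffer (1998) and Ledoux (2001). The new step handles samples that the test adaptively promotes to reference points.

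## 2 Theory and methods

### 2.1 Tests that count their distances

**Problem statement.** There are two independent, infinite i.i.d. sequences in $\mathbb R^d$. The first has law $p$, and the second has law either $p$ or $q$. In each of $Q$ rounds, a test names two samples and is told their norms and inner product, and hence their distance. Its choices and its final decision are arbitrary Borel functions of the earlier answers and of a random seed. It knows $p$ and $q$.

The *advantage* of a test is the absolute difference between its rejection probabilities in the two cases. Let $\operatorname{Adv}_Q(p,q)$ be the supremum over tests. Untouched samples in a sequence are exchangeable, so we may assume that only the first $2Q$ of each are used. Put $N=4Q$.

**Noise models.** Let $\gamma=\mathcal N(0,1)$, let $\ell\ge2$ be even, and let $K\ge2$. Write $\mathcal F(\ell,K)$ for the set of smooth even functions $f$ with
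$$K^{-1}\le f\le K,\qquad |f'|\le K,\qquad \int s^j(f(s)-1)\,d\gamma(s)=0\quad(0\le j\le\ell).$$
This set is convex and contains the constant 1. An *$(\ell,K)$-noise model* is the law of a vector $(x^\circ,v,g)\in\mathbb R^{d-r-m}\times\mathbb R^r\times\mathbb R^m$ with three properties:

- The content $x^\circ$ has an arbitrary law.
- Given $x^\circ,v_1,\dots,v_{j-1}$, the pixel $v_j$ has law $f\gamma$ for some $f\in\mathcal F(\ell,K)$, which may depend on these variables.
- The background $g\sim\mathcal N(0,I_m)$ is independent of $(x^\circ,v)$.

**Theorem 2.1.** *There is an absolute constant $C_*$ with the following property. Let $p,q$ be $(\ell,K)$-noise models with the same $r$, the same $m\ge3$ and the same law of content. Then*
$$\operatorname{Adv}_Q(p,q)\le r\,Q^2\lambda^{\ell/8},\qquad\text{where}\quad\lambda=(K\ell\log m)^{C_*}\,\frac{Q}{m^2}.$$

In particular, if $\ell$ and $K$ are fixed and $m\ge d/2$, the advantage tends to zero for $Q\le d^{2-40/\ell}$.

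### 2.2 Why reference points are the main case

Put $k=\lceil\sqrt{2Q}\rceil$. Call a sample a *hub* if it takes part in at least $k$ queries. There are at most $2Q/k\le k$ hubs.

Draw $k$ independent reference points $z_i$, each from $p$ or from $q$. Given these points, take the total variation distance between the laws of $(|x|,\langle x,z_1\rangle,\dots,\langle x,z_k\rangle)$ for $x\sim p$ and for $x\sim q$. Let $\iota_k$ be its expectation, maximized over the choice of source for each $z_i$.

**Proposition 2.2.** *Let $p$ be invariant under $O(d)$ and let $q$ be arbitrary. A test whose $Q$ pairs are fixed in advance has advantage at most $2Q\,\iota_k$.*

*Proof.* Replace the at most $2Q$ touched samples of $q$ by samples of $p$, one at a time, starting with the non-hubs. A non-hub enters the answers only through its norm and fewer than $k$ inner products, so its replacement costs at most $\iota_k$. Afterwards, at most $k$ samples remain to be replaced, and all others have invariant laws. The law of the answers then depends on the remaining samples only through their Gram matrix. Each further replacement therefore costs at most $\iota_k$ as well. ∎

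For an adaptive test this argument fails at the first step, because the hubs depend on the answers. Guessing them costs a factor of up to $N^k$. We instead deform all samples at once and compute the posterior law of the hubs along the way.

### 2.3 Proof of the barrier: what can adaptive queries learn?

We may assume $\lambda<1$, since otherwise Theorem 2.1 is trivial.

**Reduction to one pixel.** Obtain $p_j,q_j$ from $p,q$ by replacing $v_{j+1},\dots,v_r$ with independent standard Gaussians. Then $p_0=q_0$. To compare levels $j$ and $j-1$, condition on the content and on the pixels $v_i$, $i\ne j$, of all $N$ samples. These variables have the same law at both levels and add known amounts to the inner products. Fix the test's random seed as well. There are $r$ such comparisons under each hypothesis, so the following statement suffices.

**Proposition 2.3.** *Let $D=m+1$ and $\lambda<1$. Let $x_1,\dots,x_N\in\mathbb R^D$ be independent, and write $v_a=\langle x_a,e_1\rangle$. Suppose $x_a$ has density $\bar f_a(v_a)$ with respect to $\mathcal N(0,I_D)$, where $\bar f_a\in\mathcal F(\ell,K)$. Consider a deterministic test that is told all norms and makes $Q$ queries. Its rejection probability changes by at most $\frac12Q^2\lambda^{\ell/8}$ when every $\bar f_a$ is replaced by 1.*

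**Parameters.** Below, $C$ and $c$ are absolute constants. Fix a large absolute constant $C_0$ and set
$$L=C_0\ell\log m,\qquad \eta=C_0L\sqrt{k/D},\qquad \varepsilon=C_0KL\eta .$$
We choose $C_*$ after $C_0$. Then $\lambda<1$ forces $m$ to be large, $K\le m$, $N<m^3$, and $K^2\ell\varepsilon$ to be smaller than any prescribed absolute constant.

Let $H$ be the set of hubs and $\Gamma$ their Gram matrix. The *transcript* $\tau$ consists of all norms, all answers and $\Gamma$. The decision $\Phi\in\{0,1\}$ is a function of $\tau$.

**Interpolation.** For $t\in[0,1]$, give $x_a$ the density $f_a=1+t(\bar f_a-1)\in\mathcal F(\ell,K)$. Then
$$\frac{d}{dt}\mathbb E\,\Phi=\sum_{a=1}^N\mathbb E[\Phi\,S_a(v_a)],\qquad S_a=\frac{\bar f_a-1}{f_a},\qquad |S_a|\le K^2. \tag{1}$$
We fix $t$ and show that $\mathbb E[S_a(v_a)\mid\tau]$ is small.

Call a function $\psi$ *hidden* if $|\psi(s)|\le K(1+|s|)$ and $\int\psi P\,d\gamma=0$ for every polynomial $P$ of degree less than $\ell$. The three functions $\bar f_a-1$, $f_a'$ and $sf_a'(s)$ are hidden. For the last two, evenness makes $f_a-1$ orthogonal to all degrees up to $\ell+1$, and $\int f_a'P\,d\gamma=\int(f_a-1)(sP-P')\,d\gamma$.

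**Lemma 2.4.** *Suppose $|u|\le\varepsilon$, $\rho\ge1/\varepsilon$ and $|2\alpha/\rho^2-1|\le\varepsilon$. Let $w$ be a probability density with $w(s)\le w(u)e^{-(s-u)^2/4}$ on $\mathbb R$ and*
$$w(s)=w(u)\left(1-(s-u)^2/\rho^2\right)^\alpha\qquad\text{for }|s|\le\varepsilon^{-1/2}.$$
*Then every hidden $\psi$ satisfies $|\int\psi w\,ds|\le K\beta$, where $\beta=(C\ell\varepsilon)^{\ell/2}$.*

*Proof.* Put $R=\varepsilon^{-1/2}$ and $A(s)=s^2/2+\alpha\log(1-(s-u)^2/\rho^2)$. On the complex disc $|s|\le R$, the function $A$ is holomorphic and
$$|A(s)|\le\tfrac12|s^2-(s-u)^2|+\tfrac\varepsilon2|s-u|^2+\alpha|s-u|^4/\rho^4\le C.$$
Since $w(s)=w(u)e^{A(s)-s^2/2}$ on $[-1,1]$, we get $w(u)\le C$.

Let $T$ be the Taylor polynomial of $e^A$ at 0 of degree $\ell-1$. By Cauchy's estimate, the $j$th Taylor coefficient is at most $CR^{-j}$ in absolute value. Hence, for all real $s$,
$$\left|w(s)-w(u)T(s)e^{-s^2/2}\right|\le C\,(2|s|/R)^\ell e^{-s^2/8}.$$
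For $|s|\le R/2$ this is the Taylor remainder. For $|s|>R/2$ each term on the left obeys the bound separately. Multiply by $\psi$ and integrate, noting that the term with $T$ integrates to zero. ∎

We take $C\ge1$ in the definition of $\beta$. Since $\varepsilon\ge m^{-1/2}$, we have $m^{-\ell}\le\beta^4\le1$.

**Samples with few queries.** Fix $b$ and hold the other samples fixed. Run the test, stopping if $b$ becomes a hub. If the test ends before that, also query $b$ against every hub. Let $A_b$ be the set of samples queried against $b$, so that $|A_b|\le2k$. Let $P_b$ be the orthogonal projection onto their span. Let $\mathcal G_b$ be the $\sigma$-field generated by the other samples, by $|x_b|$ and by these answers.

The event $\{b\notin H\}$ belongs to $\mathcal G_b$. On this event, $\mathcal G_b$ determines $\tau$, the vector $v_H=(v_i)_{i\in H}$, and the inner products of $x_b$ with the hubs.

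Suppose for a moment that $x_b$ is Gaussian. By induction on the queries, its component orthogonal to the samples queried against it so far is conditionally uniform on a sphere. The conditional density $w_b$ of $v_b$ given $\mathcal G_b$ is therefore proportional to $(1-(s-u_b)^2/\rho_b^2)_+^{\alpha_b}$, where
$$u_b=\langle P_bx_b,e_1\rangle,\qquad \rho_b^2=|x_b-P_bx_b|^2\,(1-|P_be_1|^2),\qquad 2\alpha_b=D-|A_b|-3. \tag{2}$$
Under the actual law, the conditional density is proportional to $f_bw_b$.

**Lemma 2.5.** *With probability at least $1-m^{-\ell}$, the following hold:*

*(a) $|v_a|\le\sqrt L$ for all $a$.*

*(b) The Gram matrix $\Gamma_A$ of every set $A$ of at most $2k+1$ samples satisfies $\|\Gamma_A/D-I\|\le\eta$.*

*(c) $|P_be_1|\le\eta$ and $|u_b|\le\eta$ for all $b$.*

*Proof.* Part (a) fails with probability at most $2NKe^{-L/2}$.

For (b), write $\Gamma_A=v_Av_A^\top+G_AG_A^\top$, where $G_A$ is a standard Gaussian $|A|\times m$ matrix. Its singular values lie within $\sqrt{|A|}+\sqrt{kL}$ of $\sqrt m$, except with probability $2e^{-kL/2}$ (Davidson & Szarek, 2001). There are at most $m^{9k}$ sets $A$. Together with (a), a union bound gives (b).

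On (a) and (b), we have $|x_b|^2\le2D$ and
$$|P_be_1|^2=v_{A_b}^\top\Gamma_{A_b}^{-1}v_{A_b}\le\sigma^2:=4kL/D\le\eta^2.$$
To bound $u_b$, first take $x_b$ Gaussian. Condition on the other samples and on a value $|x_b|^2\le2D$. Orthonormalize the samples queried against $b$, in order, to get predictable vectors $n_1,n_2,\dots$. Then
$$u_b=\sum_j\langle n_j,e_1\rangle\langle n_j,x_b\rangle,\qquad |P_be_1|^2=\sum_j\langle n_j,e_1\rangle^2 .$$
Given the past, $\langle n_j,x_b\rangle$ is a coordinate of a uniform point on a sphere of radius at most $\sqrt{2D}$, in a space of dimension at least $D/2$. Its moment generating function at $y$ is thus at most $e^{2y^2}$. The exponential supermartingale gives
$$\mathbb P\left(|u_b|>\eta,\ |P_be_1|\le\sigma\right)\le2e^{-\eta^2/(8\sigma^2)}\le2e^{-L}.$$
Returning to the actual law of $x_b$ costs a factor $K$, and the union over $b$ costs a factor $N$. For large $C_0$, all failure probabilities sum to at most $m^{-\ell}$. ∎

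**Lemma 2.6.** *For hidden $\psi$, the variable $\zeta_b[\psi]=\mathbf 1_{b\notin H}\,\mathbb E[\psi(v_b)/f_b(v_b)\mid\mathcal G_b]$ has $L^2$ norm at most $CK^3\beta$.*

*Proof.* The conditional expectation equals $\int\psi w_b\big/\int f_bw_b$, and the denominator is at least $1/K$. The quantity $|x_b-P_bx_b|^{-2}$ is a diagonal entry of $\Gamma_{A_b\cup\{b\}}^{-1}$. On the event of Lemma 2.5, both $\rho_b^2$ and $2\alpha_b$ in (2) therefore equal $D(1+O(\eta))$, and $|u_b|\le\eta$. Lemma 2.4 applies and gives $|\zeta_b[\psi]|\le K^2\beta$. By Hölder's inequality, the complementary event contributes at most $\|K^2(1+|v_b|)\|_4\,m^{-\ell/4}\le CK^3\beta$. ∎

**The posterior law of the hubs.** A hub may be queried far more than $D$ times, in which case the other samples and the answers determine it. We therefore integrate the non-hubs out, using rotation invariance.

Take Gaussian $x_1,\dots,x_N$ and an independent uniform unit vector $\theta$. Set $v_a=\langle x_a,\theta\rangle$ and weight the law by $\prod_af_a(v_a)$. This reproduces the actual joint law of the full Gram matrix and $(v_a)_{a\le N}$.

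For $i\in H$, let $x_i^*=\sum_{j\in H}(\Gamma^{-1})_{ij}x_j$ be the dual basis of the hubs. Write $v=v_H$ and decompose
$$\theta=\theta_H+\sqrt{1-z}\,\omega,\qquad \theta_H=\sum_{i\in H}v_ix_i^*,\qquad z=|\theta_H|^2=v^\top\Gamma^{-1}v .$$
Before weighting, and given the samples, $\omega$ is a uniform unit vector orthogonal to the hubs. Moreover $v$ is independent of $\omega$, with density proportional to $(1-z)_+^\alpha$, where $2\alpha=D-|H|-2$. This density depends on the samples only through $\tau$. After weighting, the law $\pi_\tau$ of $v$ given $\tau$ thus has density proportional to
$$(1-z)_+^\alpha\,\Psi_\tau(v)\prod_{i\in H}f_i(v_i),\qquad 
\Psi_\tau(v)=\mathbb E_0\Big[\prod_{b\notin H}f_b\big(\langle x_b,\theta_H+\sqrt{1-z}\,\omega\rangle\big)\,\Big|\,\tau\Big]. \tag{3}$$
Here $\mathbb E_0$ is the unweighted expectation over the samples and $\omega$, with $v$ held fixed.

Given $\tau$, the integrand has derivatives bounded uniformly on compact subsets of $\{z<1\}$. Differentiating under the expectation gives
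$$\partial_i\log\Psi_\tau(v)=\mathbb E\Big[\sum_{b\notin H}\frac{f_b'(v_b)}{f_b(v_b)}\Big(\langle x_b,x_i^*\rangle-\frac{\langle x_i^*,\theta_H\rangle}{1-z}\big(v_b-\langle x_b,\theta_H\rangle\big)\Big)\,\Big|\,\tau,v\Big]. \tag{4}$$
Every term is a function of the Gram matrix and $(v_a)_{a\le N}$, so (4) also holds on the original probability space.

Call $\tau$ *regular* if $\|\Gamma/D-I\|\le\eta$ and all squared norms are at most $2D$. The inner bracket in (4) is affine in $v_b$, and $\mathcal G_b$ determines its coefficients on $\{b\notin H\}$. If $\tau$ is regular and $z\le\eta$, these coefficients are bounded by $C$, because $|x_i^*|^2\le2/D$. Condition the $b$th term on $\mathcal G_b$ first, and apply Lemma 2.6 to $f_b'$ and $sf_b'(s)$. This yields
$$\big\|\mathbf 1_{\{\tau\text{ regular},\ z\le\eta\}}\,|\nabla\log\Psi_\tau(v)|\,\big\|_2\le C\sqrt k\,NK^3\beta. \tag{5}$$
So the factor contributed by the non-hubs is locally almost constant. A Poincaré inequality makes this global.

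**Lemma 2.7.** $\ \mathbb E\sum_{a\in H}\big|\mathbb E[S_a(v_a)\mid\tau]\big|\le Ck^{3/2}NK^6\beta$.

*Proof.* Irregular transcripts contribute at most $kK^2m^{-\ell}$. Fix a regular $\tau$ with $H\neq\emptyset$.

*Step 1: a comparison law.* Choose a smooth convex $G$ on $[0,\infty)$ with
$$G(z)=-\log(1-z)\ \text{ on }[0,\eta],\qquad 1\le G'\le1+C\eta,\qquad zG''(z)\le C\eta.$$
It is obtained by cutting off the second derivative of $-\log(1-z)$ between $\eta$ and $2\eta$. Let $\nu$ have density proportional to $e^{-\alpha G(z)}\prod_{i\in H}f_i(v_i)$. The function $U(v)=\alpha G(z)-|v|^2/2$ satisfies
$$\nabla^2U=2\alpha G'(z)\Gamma^{-1}-I+4\alpha G''(z)\,\Gamma^{-1}vv^\top\Gamma^{-1},$$
so $\|\nabla^2U\|\le C\eta$ everywhere.

*Step 2: its spectral gap.* We use the criterion of Helffer (1998) and Ledoux (2001). Suppose a probability density is $e^{-U}$ times a smooth positive product density, with $\|\nabla^2U\|\le h$. If every one-coordinate conditional law has spectral gap at least $g_0$, then the joint law has gap at least $g_0-2h$.

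Each conditional density of $\nu$ is $f_i$ times a density whose potential has second derivative at least $1/2$. By the Brascamp–Lieb inequality and bounded perturbation, $g_0\ge1/(2K^2)$. Since $K^2\eta$ is small,
$$\operatorname{Var}_\nu\varphi\le4K^2\int|\nabla\varphi|^2\,d\nu . \tag{6}$$
Consequently, a 1-Lipschitz function deviates from its $\nu$-mean by more than $KL$ with probability at most $Ce^{-cL}\le m^{-\ell}/2$. See Bakry et al. (2014, Chapter 4) for these standard facts.

*Step 3: $\pi_\tau$ is close to $\nu$.* Let $\chi$ be the radial 1-Lipschitz cutoff that equals 1 for $|v|\le\sqrt{kL}$ and 0 for $|v|\ge\sqrt{kL}+1$. On its support $z\le8kL/D\le\eta$, so there $d\pi_\tau/d\nu$ is proportional to $\Psi_\tau$, by (3). For $\varphi=\chi\sqrt{d\pi_\tau/d\nu}$ we get
$$\int|\nabla\varphi|^2d\nu\le\delta_\tau:=2\pi_\tau\big(|v|>\sqrt{kL}\big)+\tfrac12\int\chi^2|\nabla\log\Psi_\tau|^2d\pi_\tau,\qquad \int\varphi^2d\nu\ge1-\delta_\tau.$$
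By (6), $(\int\varphi\,d\nu)^2\ge1-5K^2\delta_\tau$. The Hellinger affinity of $\pi_\tau$ and $\nu$ is at least $\int\varphi\,d\nu$, so $\operatorname{TV}(\pi_\tau,\nu)^2\le5K^2\delta_\tau$. Lemma 2.5(a) and (5) now give
$$\mathbb E\left[\mathbf 1_{\tau\text{ regular}}\operatorname{TV}(\pi_\tau,\nu)\right]\le C\sqrt k\,NK^4\beta. \tag{7}$$

*Step 4: the mean of $S_a$ under $\nu$.* Fix $a\in H$ and complete the square:
$$z=z_0+B(v_a-u)^2,\qquad B=(\Gamma^{-1})_{aa},\qquad u=-B^{-1}\sum_{i\ne a}(\Gamma^{-1})_{ai}v_i.$$
Here $u$ and $z_0\in[0,z]$ do not depend on $v_a$, and $B=(1+O(\eta))/D$.

The law $\nu$ is even. So $u$, a linear function with Lipschitz constant $C\eta$, has mean zero. Likewise (6) gives $\int|v|^2d\nu\le4K^2k$. By Step 2, with $\nu$-probability at least $1-m^{-\ell}$,
$$|u|\le C\eta KL\le\varepsilon,\qquad z_0\le2(3KL\sqrt k)^2/D\le\eta/2 .$$
Condition on values of the other coordinates that satisfy these bounds. The density of $v_a$ is then proportional to $f_aw$, where $w(s)\propto\exp(-\alpha G(z_0+B(s-u)^2))$.

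The tail hypothesis of Lemma 2.4 holds because $G'\ge1$. For $|s|\le\varepsilon^{-1/2}$, the argument of $G$ is at most $\eta/2+8/(\varepsilon D)\le\eta$. So $w$ has the required form there, with $\rho^2=(1-z_0)/B=D(1+O(\eta))$. The conditional mean of $S_a$, which is $\int(\bar f_a-1)w\big/\int f_aw$, is therefore at most $K^2\beta$ in absolute value. Hence $|\int S_a\,d\nu|\le2K^2\beta$, and
$$\big|\mathbb E[S_a(v_a)\mid\tau]\big|\le2K^2\beta+2K^2\operatorname{TV}(\pi_\tau,\nu).$$
Sum over the at most $k$ hubs and use (7). ∎

*Proof of Proposition 2.3.* Split each term of (1) according to whether $a\in H$. Since $\Phi\mathbf 1_{a\notin H}$ is $\mathcal G_a$-measurable, the part with $a\notin H$ is at most $\mathbb E|\zeta_a[\bar f_a-1]|$. Lemmas 2.6 and 2.7 give
$$\Big|\frac d{dt}\mathbb E\,\Phi\Big|\le Ck^{3/2}NK^6\beta\le CQ^2K^6(C\ell\varepsilon)^{\ell/2}.$$
For an absolute constant $C_1$, we have $(C\ell\varepsilon)^4\le C_1K^4\ell^{12}(\log m)^8\,Q/m^2$. Since $\ell\geq 2$, the derivative is at most $\frac12Q^2\lambda^{\ell/8}$ once $C_*$ is large. Integrating over $t$ proves the proposition, and with it Theorem 2.1. ∎

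### 2.4 Reference points attain the exponent

**Theorem 2.8.** *Let $p=\mathcal N(0,I_d)$, $0<\delta\le1$ and $B\ge1$. Let $q$ satisfy $\mathbb E_q|y|^2\le Bd$ and $W_1(p,q)\ge\delta\sqrt d$. There is a non-adaptive test with $d+1$ reference points and $O_B(d^2\delta^{-2}\log(2/\delta))$ distance evaluations whose two error probabilities are at most $1/10$.*

*Proof.* By Kantorovich duality, there is a 1-Lipschitz $\varphi$ with $\mathbb E_p\varphi=0$ and $\mathbb E_q\varphi\ge\delta\sqrt d$. Draw $d+1$ reference points from the first sequence. They are almost surely affinely independent. Draw $n=\lceil CBd\,\delta^{-2}\log(2/\delta)\rceil$ further samples $x_a$ and $y_a$ from the two sequences, and query every point against every reference point. These distances determine the configuration up to an isometry. With $\bar x$ the mean of the $x_a$, they therefore determine
$$T=\sup_{O\in O(d)}\frac1n\sum_{a=1}^n\varphi\big(O(y_a-\bar x)\big).$$
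Reject when $T>\delta\sqrt d/2$. Each estimate below fails with probability at most $1/100$.

Since $\mathbb E|\bar x|^2=d/n$, we have $|\bar x|\le\delta\sqrt d/8$. If $y_a\sim q$, then $\operatorname{Var}\varphi(y_a)\le Bd$. Chebyshev's inequality at $O=I$ gives $T\ge3\delta\sqrt d/4$.

If $y_a\sim p$, take a $(\delta/16)$-net of $O(d)$ in operator norm with at most $(48/\delta)^{d^2}$ elements. By Gaussian concentration, $n^{-1}\sum_a\varphi(Oy_a)$ exceeds $\delta\sqrt d/8$ with probability at most $e^{-n\delta^2d/128}$ for each fixed $O$. A union bound covers the net. Also $n^{-1}\sum_a|y_a|\le2\sqrt d$, so passing from the net to $O(d)$ adds at most $\delta\sqrt d/8$. Hence $T\le3\delta\sqrt d/8$. ∎

This test uses the same pattern of queries as PQMass, with about $d$ reference points and a different statistic.

## 3 Applications

### 3.1 A noise model that one image exposes

For even $\ell\ge2$, put $J=\ell/2+1$ and
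$$\psi_\ell(s)=\frac14\sum_{i=0}^J\binom Ji\Big(-\frac1{4J}\Big)^i\cos(\omega_is),\qquad \omega_i^2=2(J+1-i)\log(4J).$$
Let $q_\ell$ have independent coordinates. The first $r=\lfloor d/2\rfloor$ have law $(1+\psi_\ell)\gamma$, and the others have law $\gamma$.

**Corollary 3.1.** *Let $p=\mathcal N(0,I_d)$ and $q=q_\ell$, with $\ell=2\lceil\log d\rceil$ and $d$ large.*

*(i) A test that reads the pixels of one sample separates $p$ from $q$ with error at most $e^{-cd}$.*

*(ii) If $Q\le d^2/(\log d)^C$, then $\operatorname{Adv}_Q(p,q)\le1/d$.*

*(iii) A test with $O(d^2\log^2d)$ evaluations has advantage at least $4/5$.*

*Proof.* The Hermite polynomials satisfy $\int\mathrm{He}_{2j}(s)\cos(\omega s)\,d\gamma=(-\omega^2)^je^{-\omega^2/2}$. Since $e^{-\omega_i^2/2}=(4J)^{i-J-1}$, the integral $\int\mathrm{He}_{2j}\,\psi_\ell\,d\gamma$ is a multiple of $\sum_i(-1)^i\binom Ji(J+1-i)^j$. This finite difference vanishes for $j<J$. Odd moments vanish by symmetry.

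Moreover, $|\psi_\ell|\le e^{1/4}/4<1/3$ and $|\psi_\ell'|\le\omega_0/3$. Thus $1+\psi_\ell\in\mathcal F(\ell,\omega_0)$, where $\omega_0^2=O(\ell\log\ell)$. The term $i=0$ dominates the sum, so
$$\|\psi_\ell\|_{L^2(\gamma)}\ge\tfrac14\big(2^{-1/2}-(e^{1/4}-1)\big)>\tfrac1{10}.$$

The average of $\psi_\ell$ over the first $r$ pixels therefore has mean 0 under $p$ and mean at least $1/100$ under $q$. Hoeffding's inequality gives (i).

In (ii), a large $C$ ensures $\lambda\le e^{-24}$. Theorem 2.1 then bounds the advantage by $d\cdot d^4\cdot d^{-6}$.

For (iii), the 1-Lipschitz function $\sum_{j\le r}\psi_\ell(x_j)/(\omega_0\sqrt r)$ shows that $W_1(p,q)\ge c\sqrt d/\omega_0$. Apply Theorem 2.8. ∎

Part (ii) covers Euclidean PQMass with any number of retessellations and any calibration, as long as its total number of distances stays within the budget. It also covers variants that choose their reference points in response to earlier results.

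### 3.2 PQMass on fields with the right covariance

With a smaller budget, PQMass misses a much wider class of errors. Call a distribution a *$(K,\Delta)$-field* if it is the law of $s+g$, where $g\sim\mathcal N(0,I_d)$ is independent of $s$, each $|s_i|\le K$, and $s$ has a dependency graph of degree at most $\Delta$. The last condition means that disjoint sets of pixels with no edge between them are independent. No symmetry, stationarity or blank background is assumed.

**Theorem 3.2.** *Let $p,q$ be $(K,\Delta)$-fields with the same mean and covariance. Draw $n_R$ independent reference points, each from $p$ or from $q$. Independently draw $n\ge n_R$ i.i.d. samples $y_a$. When the law of the $y_a$ changes from $p$ to $q$, the joint law of the reference points and the Euclidean Voronoi labels of the $y_a$ changes by at most*
$$C_{K,\Delta}\sqrt{n\,n_R/d}$$
*in total variation.*

*Proof.* Constants here depend on $K$ and $\Delta$. Subtract the common mean, and use the union of the two dependency graphs. Write $k=n_R$. We may assume that $d$ is large and $nk\le d$, so that $k^2\le d$.

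Let $Z$ have the reference points as rows, and put $M=Z/\sqrt d$. The labels are functions of $Z$ and $(My_a)_a$. Projecting the rows of $Z$ away from the span of their signal parts shows that $ZZ^\top$ dominates a Wishart matrix with $d-k$ degrees of freedom. So $MM^\top\succeq I/4$, except with probability $e^{-cd}$. Fix such a $Z$.

For a Borel set in $\mathbb R^{nk}$, let $F(\omega)$ be the probability that it contains $\omega+(Mg_a)_a$. Bessel's inequality for Hermite polynomials gives $\|\nabla^jF\|_{\rm HS}\le2^j\sqrt{j!}$. Let $s_a,s_a'$ be independent signals of $p,q$, with cumulant tensors $\kappa_j,\kappa_j'$. Set $\omega_t=\big(M(\sqrt t\,s_a'+\sqrt{1-t}\,s_a)\big)_a$. Differentiate in $t$ and apply Lemma A.1 with $R=4$:
$$\frac d{dt}\mathbb EF(\omega_t)=\sum_{j=2}^5\sum_{a=1}^n\frac{\big\langle M^{\otimes j}\big(t^{j/2-1}\kappa_j'-(1-t)^{j/2-1}\kappa_j\big),\ \mathbb E\nabla_a^jF\big\rangle}{2(j-1)!}+O\Big(n\sum_{i=1}^d|M_i|^6\Big).$$
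Here $M_i$ is the $i$th column of $M$, and $\nabla_a$ acts on the $a$th block. The term $j=2$ vanishes. The tensors $\nabla_a^jF$ are disjoint blocks of $\nabla^jF$. By Cauchy–Schwarz, the total variation distance given $Z$ is thus at most
$$C\sqrt n\sum_{j=3}^5\big(\|M^{\otimes j}\kappa_j\|_{\rm HS}+\|M^{\otimes j}\kappa_j'\|_{\rm HS}\big)+Cn\sum_i|M_i|^6. \tag{8}$$

It remains to average over $Z$. We have
$$\mathbb E\|Z^{\otimes j}\kappa_j\|_{\rm HS}^2=\sum_{I,I'\in[d]^j}\kappa_j(I)\kappa_j(I')\ \mathbb E\prod_{l=1}^j\langle Z_{i_l},Z_{i_l'}\rangle .$$
Only the $O(d)$ connected tuples have nonzero cumulants, and these cumulants are bounded. There are $O(d)$ pairs of such tuples that meet or are adjacent, and each contributes $O(k^j)$.

For any other pair, the two groups of columns are independent. Expand the inner products over row indices. The rows are independent and centred, so a term vanishes unless each row index occurs at least twice. Such a pair contributes $O(k^{\lfloor j/2\rfloor})$. Hence, for $3\le j\le5$,
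$$\mathbb E\|M^{\otimes j}\kappa_j\|_{\rm HS}^2\le C\big(d^{1-j}k^j+d^{2-j}k^{\lfloor j/2\rfloor}\big)\le Ck/d,$$
and the same holds for $\kappa_j'$. The last term of (8) has mean $O(nk^3/d^2)=O(nk/d)$. ∎

When $n\,n_R\ll d$, the PQMass statistic of one tessellation thus has almost the same law as if both count vectors came from $p$. In this regime, a model of this class with zero Fréchet distance in pixel space passes PQMass about as often as a perfect model does.

## 4 Limitations

Theorem 2.1 requires a Gaussian background, even and bounded density ratios, and many matching moments. It identifies a worst-case cost. Errors in low-order moments can be much cheaper to detect, so it does not conflict with the reported successes of PQMass.

Second, for fixed $\ell$ a gap remains between $d^{2-40/\ell}$ and $d^2$. We have not optimized the constants or the logarithmic factors, and the bounds do not give numerical thresholds for a given dataset.

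Third, the test in Theorem 2.8 is tailored to a given $q$ and searches over all rotations. It shows that the query exponent is right, but it is not a practical algorithm.

Finally, our results concern Euclidean distances and inner products between samples. They do not apply to the $L^1$ metric or to learned features, which can exploit the pixel basis.

## 5 Conclusion

Separating white noise from a given distant alternative can take $d^2$ Euclidean distance evaluations, up to logarithmic factors, even when one image reveals the difference. Unlimited samples and adaptive queries do not lower this exponent, and a reference-point design attains it. For the noise models and fields studied here, tests below the stated budgets detect nothing once the low-order moments agree. Checking more than those moments takes either more distances or a statistic that uses the coordinates of the data.

## A Cumulant expansion under local dependence

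Expansions of the following type go back to Barbour (1986). Erdős et al. (2019) treat correlated variables. We prove the version needed above.

**Lemma A.1.** *Let $\xi=(\xi_i)$ be a finite family of variables bounded by $K$, with a dependency graph of degree at most $\Delta$. Fix $i$ and $R$, and let $\mathcal B$ be the graph ball of radius $R+1$ around $i$. For smooth $\varphi$, put*
$$\Lambda(\varphi)=\mathbb E[\xi_i\varphi(\xi)]-\sum_{j=0}^R\frac1{j!}\sum_{i_1,\dots,i_j}\kappa(\xi_i,\xi_{i_1},\dots,\xi_{i_j})\,\mathbb E\,\partial_{i_1}\cdots\partial_{i_j}\varphi(\xi).$$
*Then $|\Lambda(\varphi)|$ is at most $C_{K,\Delta,R}$ times the largest sup norm of a derivative of $\varphi$ of order $R+1$ in the variables of $\mathcal B$.*

*Proof.* A cumulant vanishes unless its indices form a connected set. So only a bounded number of derivatives appear, all in variables of $\mathcal B$. Expand $\varphi$ about 0 in these variables to degree $R$. The Taylor remainder and its relevant derivatives obey the stated bound.

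Every other term has the form $\xi^{\mathbf a}\varphi_{\mathbf a}(\xi_{\mathcal B^c})$ with $|\mathbf a|\le R$. One of the graph spheres of radii $1,\dots,R+1$ around $i$ misses the support of $\mathbf a$. The term therefore factors into a monomial $P$ in the variables inside that sphere and a function $W$ of the variables outside it. The two groups are independent.

A nonzero summand in $\Lambda(PW)$ differentiates only in indices from the support of $\mathbf a$. Together with $i$ these indices form a connected set, so they lie inside the sphere. Thus $\Lambda(PW)=\Lambda(P)\,\mathbb EW$. Finally, $\Lambda(P)=0$ for polynomials of degree at most $R$, by the moment–cumulant relation. ∎
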